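# Which regression functions are covered by an adaptive Gaussian process credible band?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible bands in fixed design regression when the prior is a multiple of Brownian motion, or of an iterated integral of it, and the multiple is chosen by empirical or hierarchical Bayes. Under a mild regularity assumption we give a necessary and sufficient condition for the band, inflated by a constant, to cover the true function. The condition compares a modulus of smoothness with an explicit functional of the Fourier coefficients, and does not involve self-similarity. Coverage is uniform over the classes defined by the condition, and no confidence band that is honest over these classes has width of smaller order. We also give a formula for the smallest admissible inflation constant, and evaluate it for Gaussian series of any regularity in the range of adaptation.

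*AMS (2000) subject classification.* 62G15, 62G08, 62G20.

*Keywords and phrases.* Credible band, Coverage, Empirical Bayes, Modulus of smoothness.

## 1 Introduction and main results

Let the data $\mathbf Y_n=(Y_{1,n},\dots,Y_{n,n})^T$ follow the model

$$Y_{i,n}=f(x_{i,n})+\varepsilon_{i,n},\qquad x_{i,n}=i/n_+,\quad n_+=n+1/2, \tag{1.1}$$

with independent standard normal errors and an unknown function $f:[0,1]\to\mathbb R$. Sniekers and van der Vaart (2020) give $f$ a Brownian motion prior with a data-driven scale, and ask for which $f$ the resulting credible band can serve as a confidence band. They obtain sufficient conditions and a counterexample. We answer the question by a condition that is both necessary and sufficient, for their prior and for smoother ones.

Put $\xi_j=(j-1/2)\pi$, $e_j(x)=\sqrt2\sin(\xi_jx)$ and $f_j=\int_0^1fe_j$. For a fixed integer $p\ge1$ the prior is the law of $\sqrt c\,W$, where

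$$W=\sum_{j\ge1}\xi_j^{-p}Z_j'e_j$$

and the $Z'_j$ are independent standard normal. For $p=1$ this is Brownian motion. In general it is the $(p-1)$-fold Euler-integrated Brownian motion of Gao et al. (2003), which has regularity $p-1/2$. We write $c=k^{2p}/n_+$, so that $1/k$ is a bandwidth. The range $(\log n)/n\le c\le n^{2p-1}/\log n$ becomes an interval $K_n=[\underline k,\bar k]$, with $\underline k\sim(\log n)^{1/(2p)}$ and $\bar k\sim n/\underline k$.

Let $J_n\subset[0,1]$ be closed intervals with lengths bounded away from zero, and let $\|\cdot\|_J$ be the uniform norm on $J$. Denote by $\hat f_{n,k}$ the posterior mean given $k$. For fixed $\eta\in(0,1)$, let $w_n(k)$ be the posterior $\eta$-quantile of $\|f-\hat f_{n,k}\|_{J_n}$ given $k$. The credible band is

$$\hat C_n(L)=\bigcup_{k\in\hat K_n}\big\{f:\|f-\hat f_{n,k}\|_{J_n}<Lw_n(k)\big\}, \tag{1.2}$$

where $\hat K_n\subset K_n$ is a set of selected scales. We call the band *full* if $J_n=[0,1]$, and *trimmed* if $J_n\subset[1/\log n,1-1/\log n]$.

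Let $\Sigma_k$ be the marginal covariance matrix of $\mathbf Y_n$ given $k$. The *likelihood-based* and *risk-based* empirical Bayes methods take $\hat K_n=\{\hat k_n\}$, for $\hat k_n$ a minimiser over $K_n$ of, respectively,

$$\log\det\Sigma_k+\mathbf Y_n^T\Sigma_k^{-1}\mathbf Y_n,\qquad \operatorname{tr}\big((I-\Sigma_k^{-1})^2\big)-\operatorname{tr}(\Sigma_k^{-2})+\mathbf Y_n^T\Sigma_k^{-2}\mathbf Y_n. \tag{1.3}$$

The *hierarchical* method gives $c$ a prior density proportional to $c^{-1-\kappa}e^{-\lambda/c}$ on its range, for $\kappa,\lambda>0$. It takes for $\hat K_n$ the interval between two posterior quantiles of $k$, at distinct fixed levels in $(0,1)$. For $p=1$ and trimmed bands these are the procedures of Sniekers and van der Vaart (2020). To treat the methods together, put $r=2$ for the risk-based method and $r=1$ for the other two, and put $\kappa=\lambda=0$ for the empirical Bayes methods.

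We consider continuous functions that vanish at $0$, as the prior does, and extend them to $\mathbb R$ by $f(-x)=-f(x)$ and $f(2-x)=f(x)$. Coverage is governed by two quantities. The first is the modulus of smoothness of order $2p$ on an interval $J\subset\mathbb R$,

$$\omega_J(f,h)=\sup\big\{|\Delta_t^{2p}f(x)|:0<t\le h,\ [x,x+2pt]\subset J\big\},$$

where $\Delta_tf(x)=f(x+t)-f(x)$. The second is the *visible energy* at frequency $m\in[1,\infty)$, given by

$$\mathcal E^2(f,m)=\frac{\lambda}{m^{2p}}+\sup_{u\ge m}\ \frac mu\sum_{j\le u}\Big(1\wedge\frac jm\Big)^{2pr}f_j^2 . \tag{1.4}$$

Frequencies below $m$ are damped, and energy at a frequency $u>m$ counts with weight $m/u$. Set

$$Q_J(f)=\limsup_{m\to\infty}\frac{\omega_J(f,1/m)}{\sqrt{\log m}\;\mathcal E(f,m)}. \tag{1.5}$$

The index $J$ is omitted when $J=\mathbb R$.

The data depend on $f$ only through the design points, so we need some regularity to relate them to $(f_j)$. For $\beta>0$, $\beta/(1+2\beta)<\gamma<1$ and $M\ge3$, let $\mathcal H=\mathcal H_{\gamma,\beta,M}$ consist of the $f$ with $f(0)=0$ and

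$$|f(x)-f(y)|\le M|x-y|^\gamma\ \text{ on }[0,1],\qquad \mathcal E(f,m)\ge m^{-\beta}/M\ \text{ for }m\ge M.$$

We call $f$ *resolved* if it belongs to one of these classes. Every $f\ne0$ satisfies the second inequality with $\beta=pr$ and some $M$. Hence *every nonzero $f$ with $f(0)=0$ that is Hölder of order $1/2$ is resolved*. For Brownian motion any order above $2/5$ suffices.

Let $L_p=\sqrt{1-1/(2p)}$.

**Theorem 1 (Coverage).** *There is a constant $C$, depending only on $p$, such that the following holds for the full band, for each of the three methods and every resolved $f$.*

1. *If $L>L_p+CQ(f)$, then $\Pr_f(f\in\hat C_n(L))\to1$.*
2. *If $L<Q(f)/C-1$, then $\liminf_n\Pr_f(f\in\hat C_n(L))=0$.*
3. *If $L<L_p$, then $\Pr_f(f\in\hat C_n(L))\to0$.*

*In particular, the coverage tends to one for some $L$ if and only if $Q(f)<\infty$. For trimmed bands, assertion 1 holds with $Q_{[0,1]}$ in place of $Q$, and assertion 2 holds with $Q_J$, for any interval $J$ contained in all but finitely many $J_n$.*

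The positive assertion is uniform. Let $\mathcal F_{q,\gamma,\beta,M}$ be the set of $f\in\mathcal H_{\gamma,\beta,M}$ such that

$$\omega(f,1/m)\le q\sqrt{\log m}\;\mathcal E(f,m)\quad\text{for all }m\ge M. \tag{1.6}$$

**Theorem 2 (Honesty).** *If $L>L_p+Cq$, then for each of the three methods and any $J_n$,*

$$\inf_{f\in\mathcal F_{q,\gamma,\beta,M}}\Pr\nolimits_f\big(f\in\hat C_n(L)\big)\to1 .$$

*For trimmed bands $\omega$ may be replaced by $\omega_{[0,1]}$ in Eq. 1.6. In the hierarchical case $\hat K_n$ may be any interval of posterior probability $\eta$.*

**Corollary 3.** *Fix $0<\beta\le2p$, $M>0$, $\rho>1$ and a sequence with $\epsilon_m\log m\to\infty$. Consider the functions with $f(0)=0$, Hölder norm of order $\beta$ on $[0,1]$ at most $M$, and $\sum_{j=m}^{\rho m}f_j^2\ge\epsilon_mM^2m^{-2\beta}$ for all $m\in\mathbb N$. For each method, uniformly over these functions, the coverage of a trimmed band tends to one if $L>L_p$ and to zero if $L<L_p$.*

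The proofs are in Section 4.

Theorem 1 of Sniekers and van der Vaart (2020) concerns the case $p=1$, $\beta>1/2$ and constant $\epsilon_m$. It also assumes $|f_j|\le Mj^{-1/2-\beta}$, requires $\beta<1$ for the hierarchical method, and gives asymptotic coverage at least $\eta$ for an unspecified large $L$. (We keep $M$ fixed. Some bound on $M$ is needed in any version, because for given $n$ the band has bounded width and a piecewise linear centre.) The functions in that theorem all have $Q_{[0,1]}(f)=0$, so they lie at one extreme of the set described by Theorem 1. Section 7 exhibits covered functions that are not self-similar and do not have a polished tail.

Theorem 1 also ranks the methods. By Eq. 1.4, the likelihood-based and hierarchical bands cover the same nonzero resolved functions, after suitable inflation. They cover every resolved function that the risk-based band covers. Section 7 shows that the converse fails.

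The critical value of $L$ depends on how the bias is spread over the interval. Let $G$ be the kernel with Fourier transform $s(z)=1/(1+z^{2p})$, let $G_k(x)=kG(kx)$ and $s_j=s(\xi_j/k)$, and put

$$b_k=G_k*f-f,\qquad S(k)=\frac{2\lambda}{k^{2p}}+\sum_js_j(1-s_j)^rf_j^2 .$$

Divide a fixed closed interval $J\subset[0,1]$ into $\lceil k\rceil$ equal pieces, and let $b_{k,(1)}\ge b_{k,(2)}\ge\cdots$ be the ordered maxima of $|b_k|$ on the pieces. Define

$$\Lambda(k)=L_p\max_{1\le i\le\lceil k\rceil}\bigg[\frac{b_{k,(i)}}{\sqrt{2(4p)^{r-1}S(k)\log k}}+\sqrt{\frac{\log i}{\log k}}\,\bigg].$$

**Theorem 4 (Critical constant).** *Let $J_n=J$ and let $f$ be resolved with $Q(f)<\infty$. Suppose that $S$ is asymptotically equivalent to a nonincreasing function. Then the coverage tends to one if $L>\limsup_k\Lambda(k)$, has lower limit zero if $L<\limsup_k\Lambda(k)$, and tends to zero if $L<\liminf_k\Lambda(k)$.*

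**Corollary 5.** *Let $f=\sum_j\sigma_jZ_j'e_j$ with $\sigma_j\sim\sigma j^{-1/2-\alpha}$, where $\sigma>0$ and $0<\alpha<pr$. Suppose the $J_n$ contain a fixed interval. For almost every realisation $f$, the coverage tends to one if $L>L^*$ and to zero if $L<L^*$, where*

$$L^*=\sqrt{\frac{p-1/2}{\alpha}}\quad\text{if }r=1,\qquad L^*=\sqrt{\Big(1-\frac1{2p}\Big)\Big(1+\frac1{2\alpha}\Big)}\quad\text{if }r=2 .$$

The proofs are in Section 5. For $p=1$, Theorem 2 of Sniekers and van der Vaart (2020) shows that functions of this type are covered at the design points for sufficiently large $L$. Both values of $L^*$ equal one when $\alpha$ is the regularity $p-1/2$ of the prior. Thus the uninflated band covers almost every smoother series and almost no rougher one, although its scale adapts. We make no claim at $L=L^*$.

For a typical $\alpha$-regular function the width is of order $\sqrt{\log n}\,n^{-\alpha/(1+2\alpha)}$, which exceeds the minimax rate by a power of $\log n$. The last theorem shows that this excess cannot be avoided by any procedure that covers the same classes.

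**Theorem 6 (Diameter).** *Let $f$ be resolved with $Q(f)<q$, and put $\hat w_n=\sup_{k\in\hat K_n}w_n(k)$. There exist $\delta>0$ and a class $\mathcal F=\mathcal F_{q,\gamma,\beta,M}$ containing $f$ with the following property. Any confidence sets $\tilde C_n$ with $\liminf_n\inf_{g\in\mathcal F}\Pr_g(g\in\tilde C_n)\ge\eta'$ satisfy*

$$\limsup_n\Pr\nolimits_f\big(\operatorname{diam}\tilde C_n\ge\delta\hat w_n\big)\ge2\eta'-1,$$

*where the diameter is for the uniform norm on $[0,1]$. If $\mathcal E(f,m)$ has exact order $m^{-\alpha}$, then this holds with $\liminf$, and $\hat w_n$ has exact order $\sqrt{\log n}\,n^{-\alpha/(1+2\alpha)}$ in probability.*

The proof is in Section 6.

Earlier coverage theorems for adaptive credible sets give sufficient conditions. For $L_2$-balls the usual one is the polished tail condition of Szabó et al. (2015), used in regression by Sniekers and van der Vaart (2015) and Serra and Krivobokova (2017). Ray (2017) and Yoo and van der Vaart (2017) obtain bands for self-similar functions from other priors or selection rules. Yang et al. (2017) study Gaussian process bands with deterministic smoothing, and find them conservative because the posterior variance exceeds the sampling variance. The ratio $L_p^2$ of these variances also appears in Serra and Krivobokova (2017). The lower bounds of Low (1997), Giné and Nickl (2010), Hoffmann and Nickl (2011), Bull (2012) and Armstrong (2021) concern the existence and size of honest bands over given classes. Theorem 6 is in the spirit of the last paper and uses the standard perturbation argument of this literature. We know of no earlier characterisation of the functions covered by a band with a scale selected by likelihood or estimated risk.

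Several other ingredients are borrowed. The kernel $G$ is the equivalent kernel of Silverman (1984), and we compare it with the spline smoother by a perturbation argument like that of Nychka (1995). Locating the estimated scale through the derivative of the criterion follows Szabó et al. (2013). The different saturation orders $p$ and $2p$ of the two criteria go back to Wahba (1985). The factor $\sqrt{\log m}$ in Eq. 1.5 is the one familiar from random trigonometric series (Salem and Zygmund, 1954).

Section 2 studies the posterior for given $k$, and Section 3 locates the selected scales. Sections 4–6 prove the main results, Section 7 gives examples, and Section 8 contains technical tools.

We write $\|\cdot\|$ for the uniform norm on $[0,1]$, which for extended functions equals the norm on $\mathbb R$. Constants in $\lesssim$ and $\asymp$ depend only on $p$. The symbols $O$ and $o$ may depend on all fixed parameters, and in Sections 2 and 3 they are uniform in $f\in\mathcal H$ and $k\in K_n$. We take $n$ large, and abbreviate $\mathcal E(m)=\mathcal E(f,m)$ and $\phi(m)=\sqrt{\log m}\,\mathcal E(m)$.

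## 2 Posterior mean and quantiles

Let $a_0,a_1,a_2$ be $1/\pi$ times the integrals over $(0,\infty)$ of $s$, $s^2$ and $s^2(1-s)$. Since $zs'(z)=-2p\,s(1-s)$, partial integration gives $a_1=L_p^2a_0$ and $a_2=a_1/(4p)$. Put

$$\bar w_n(k)=\sqrt{2a_0\,k\log k/n}.$$

By the residue theorem $G$ is a finite linear combination of functions $e^{-\zeta|x|}$ with $\operatorname{Re}\zeta>0$. Hence $G$ decays exponentially and has bounded variation. We have $G_k*e_j=s_je_j$, and for continuous $g$ of polynomial growth,

$$G_k*g-g=(-1)^{p+1}k^{-2p}(G_k*g)^{(2p)}. \tag{2.1}$$

**Lemma 7.** *For $k\ge1$ and every interval $J$ we have $\omega_J(f,1/k)\lesssim\|b_k\|_J$ and $\|b_k\|\lesssim\omega(f,1/k)$. Moreover, for some $\zeta>0$ and all $d\in(0,1/2)$,*

$$\|b_k\|_{[d,1-d]}\lesssim\omega_{[0,1]}(f,1/k)+k^{2p}e^{-\zeta kd}\|f\|.$$

PROOF. Write $f=G_k*f-b_k$. By Eq. 2.1, $|\Delta^{2p}_tf(x)|\le((kt)^{2p}+4^p)\|b_k\|_J$ whenever $[x,x+2pt]\subset J$. This is the first inequality.

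For the second, take $g$ as in Lemma 14(a), with $h=1/k$. Then $\|G_k*(f-g)-(f-g)\|\lesssim\|f-g\|_{\mathbb R}$, and Eq. 2.1 gives $\|G_k*g-g\|\lesssim k^{-2p}\|g^{(2p)}\|_{\mathbb R}$.

For the third, take $g$ from Lemma 14(a) on $[0,1]$, and continue it by its Taylor polynomials of degree $2p-1$ at the endpoints. The same argument applies, apart from the integral of $G_k(x-y)(f-g)(y)$ over $y\notin[0,1]$. On $[0,1]$ both $g$ and $g^{(2p)}$ are $\lesssim k^{2p}\|f\|$, and hence so are the intermediate derivatives. For $x\in[d,1-d]$ the remaining integral is therefore $\lesssim k^{2p}\|f\|\int_{|z|\ge kd}|G(z)|(1+|z|)^{2p}dz$. ∎

The vectors $n_+^{-1/2}(e_j(x_{i,n}))_{i\le n}$, for $j\le n$, form an orthonormal basis of $\mathbb R^n$. In this basis $\mathbf Y_n$ has coordinates $\tilde Y_j=\theta_j+Z_j$, where the $\theta_j$ are the coordinates of $(f(x_{i,n}))$ and the $Z_j$ are independent standard normal.

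For $i>n$ write $i\sim j$ if $i\equiv j$ or $i\equiv1-j$ modulo $2n+1$. At the design points $e_i=e_j$ in the first case and $e_i=-e_j$ in the second, and the remaining $e_i$ vanish. Put

$$t_j=(k/\xi_j)^{2p},\qquad\tau_j=\sum_{i\sim j}t_i,\qquad\tilde s_j=\frac{t_j+\tau_j}{1+t_j+\tau_j},\qquad X_k=\frac1{\sqrt{n_+}}\sum_{j\le n}s_jZ_je_j .$$

Note that $s_j=t_j/(1+t_j)$ and

$$\tau_j\le\sum_{i\sim j}t_i\,(i/n)^{1/2}\lesssim(k/n)^{2p}\le(k/n)^2 . \tag{2.2}$$

**Proposition 8.** *Uniformly in $k\in K_n$ we have $w_n(k)\sim\bar w_n(k)$. Moreover, there are variables $\delta_n=o_P(1)$, depending only on the errors, such that for all $f\in\mathcal H$ and $k\in K_n$,*

$$\|\hat f_{n,k}-f-b_k-X_k\|\le\delta_n\bar w_n(k)+O(n^{-\gamma}).$$

PROOF. In the Bayesian model $f=n_+^{-1/2}\sum_i\sqrt{t_i}Z'_ie_i$ and $\tilde Y_j=\sqrt{t_j}Z_j'+A_j+Z_j$, where $A_j=\sum_{i\sim j}\pm\sqrt{t_i}Z_i'$. The $\tilde Y_j$ are then independent with variances $1/(1-\tilde s_j)$. Regressing the $Z'_i$ on them gives

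$$\hat f_{n,k}=\frac1{\sqrt{n_+}}\sum_{j\le n}\tilde Y_j\big(s_je_j+(1-\tilde s_j)d_j\big),\qquad d_j=\sum_{i\sim j}t_i(\pm e_i-s_je_j). \tag{2.3}$$

Call a centred Gaussian process $D$ *small* if $D(0)=0$ and

$$\mathrm E(D(x)-D(y))^2\lesssim(k/n)^2(1\wedge n|x-y|)^{1/2}.$$

Dudley's inequality then gives $\mathrm E\|D\|\lesssim(k/n)\sqrt{\log n}$. The ratio of this bound to $\bar w_n(k)$ is of order $\sqrt{k\log n/(n\log k)}$. Splitting at $k=\sqrt n$ shows that it tends to zero, even after summation over the points $k=2^l\underline k$ of $K_n$. Each claim of smallness below follows from Eq. 2.2 and the bound $|e_i(x)-e_i(y)|\lesssim1\wedge i|x-y|$.

*Quantiles.* The centred posterior is the law of $f-\hat f_{n,k}$ in the Bayesian model. By Eq. 2.3 this process equals $n_+^{-1/2}$ times

$$\sum_{j\le n}\big((1-s_j)\sqrt{t_j}Z'_j-s_jZ_j\big)e_j+\sum_{i>n}\sqrt{t_i}Z_i'e_i-\sum_{j\le n}s_jA_je_j-\sum_{j\le n}(1-\tilde s_j)\tilde Y_jd_j .$$

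The last three sums contribute small processes. The first contributes a series with independent coefficients of variances $s_j/n_+$. By dominated convergence Lemma 13 applies to it along any sequence $k\in K_n$, with $a=1/2$ and $v\sim a_0k/n$. So its norm on $J_n$ is $(1+o_P(1))\bar w_n(k)$, which proves the first assertion.

*Noise.* Under Eq. 1.1 put $D_k=\hat f_{n,k}-\mathrm E_f\hat f_{n,k}-X_k=n_+^{-1/2}\sum_jZ_j(1-\tilde s_j)d_j$. We have $k\partial_kt_i=2pt_i$, while $k\partial_ks_j$ and $k\partial_k\tilde s_j$ are bounded. Thus both $D_k$ and $k\partial_kD_k$ are small. Now

$$\sup_{k\le y\le2k}\|D_y\|\le\|D_k\|+\int_k^{2k}\|\partial_yD_y\|\,dy.$$

Summing over dyadic blocks shows that $\delta_n=\sup_{k\in K_n}\|D_k\|/\bar w_n(k)$ tends to zero in mean.

*Bias.* The function $g=\mathrm E_f\hat f_{n,k}$ is the posterior mean for noiseless data. It minimises $\sum_i(f-g)^2(x_{i,n})+n_+\sum_jg_j^2/t_j$ (Kimeldorf and Wahba, 1970). With $h=f-g$, the normal equations read

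$$(1-s_j)g_j=\frac{s_j}{n_+}\sum_{i=1}^nh(x_{i,n})e_j(x_{i,n}),\qquad j\ge1.$$

The grid $\mathbb Z/n_+$ is symmetric about $0$ and $1$. Hence the right side is the $j$th coefficient of $n_+^{-1}\sum_{i\in\mathbb Z}G_k(\cdot-i/n_+)h(i/n_+)$, and

$$\varrho:=g-G_k*f=\frac1{n_+}\sum_{i\in\mathbb Z}G_k(\cdot-i/n_+)h(i/n_+)-G_k*h .$$

Let $\operatorname{osc}(h)=\sup_{|x-y|\le1/n_+}|h(x)-h(y)|$. The total variation of $G_k$ is $\lesssim k$. Comparing sum and integral cell by cell, and shifting $G_k$ by at most one cell, we obtain

$$\|\varrho\|\lesssim(k/n)\|h\|+\operatorname{osc}(h),\qquad\operatorname{osc}(\varrho)\lesssim(k/n)\|h\|.$$

Here $h=-b_k-\varrho$, with $\|b_k\|=O(k^{-\gamma})$ and $\operatorname{osc}(b_k)\lesssim\operatorname{osc}(f)=O(n^{-\gamma})$. So $\|\varrho\|\lesssim(k/n)\|\varrho\|+O(n^{-\gamma})$. Since $\bar k/n\to0$, it follows that $\|\varrho\|=O(n^{-\gamma})$. ∎

Comparison of Fourier coefficients gives

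$$X_{k'}-X_k=\big((k'/k)^{2p}-1\big)(X_k-G_{k'}*X_k),\qquad b_{k'}-b_k=\big((k/k')^{2p}-1\big)\,G_{k'}*b_k .$$

Consequently, if $|k'/k-1|\le\epsilon\le1/2$, then

$$\|X_{k'}-X_k\|\lesssim\epsilon\|X_k\|,\qquad\|b_{k'}-b_k\|\lesssim\epsilon\|b_k\|. \tag{2.4}$$

**Lemma 9.** *Uniformly in $f$,*

$$\sup_{k\in K_n}\Big|\frac{\|X_k\|_{J_n}}{\bar w_n(k)}-L_p\Big|=o_P(1),\qquad\inf_{k\in K_n}\frac{\|X_k+b_k\|}{\bar w_n(k)}\ge L_p-o_P(1).$$

PROOF. Lemma 13 applies to $X_k$ with $v\sim a_1k/n$. Thus $\mathrm E\|X_k\|_{J_n}\sim\mathrm E\|X_k\|\sim L_p\bar w_n(k)$. By symmetry and convexity, $\mathrm E\|X_k+b_k\|\ge\mathrm E\|X_k\|$.

By Eq. 8.1, each of these three norms is within $\epsilon\bar w_n(k)$ of its mean, except with probability at most $2k^{-\epsilon^2/2}$. The sum of these probabilities over the grid $k=(1+\epsilon)^l\underline k$ tends to zero. By Eq. 2.4, between grid points $X_k$ changes by $\lesssim\epsilon\|X_k\|$, and $X_k+b_k$ changes by $\lesssim\epsilon(\|X_k\|+\|X_k+b_k\|)$. Finally let $\epsilon\downarrow0$. ∎

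## 3 Empirical and hierarchical Bayes scales

For a general $f$ the criteria may have many local minima, so the selected scale need not be close to a single deterministic value. Proposition 12 shows that it nevertheless always balances $n\mathcal E^2(k)$ against $k$.

**Lemma 10.** *(a) The function $\mathcal E^2(m)/m$ is nonincreasing and $m^{pr}\mathcal E(m)$ is nondecreasing. In particular $\mathcal E$ is continuous.*

*(b) We have $|kS'(k)|\le2prS(k)$ and $S(k)\lesssim\mathcal E^2(k)$, and for $u\ge k\ge1$,*

$$\frac\lambda{k^{2p}}+\sum_{j\le u}\Big(1\wedge\frac jk\Big)^{2pr}f_j^2\lesssim\int_k^{2u}S(y)\frac{dy}y. \tag{3.1}$$

*(c) For $f\in\mathcal H$ the left side of Eq. 3.1 is $O(k^{-2\gamma})$, uniformly in $u$. Hence $\mathcal E(k)=O(k^{-\gamma})$.*

PROOF. (a) The first claim is immediate from Eq. 1.4. For the second, write $m^{2pr}$ times the supremum as $\sup_{u>0}(1\wedge m/u)\sum_{j\le u}(m\wedge j)^{2pr}f_j^2$, and recall that $r=1$ if $\lambda>0$.

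(b) The first bound follows from $k\partial_ks_j=2ps_j(1-s_j)$. The weight $s_j(1-s_j)^r$ is $\asymp(j/k)^{2pr}$ for $j\le k$ and $\asymp(k/j)^{2p}$ for $j\ge k$. So the terms $j\le k$ contribute $\lesssim\mathcal E^2(k)$ to $S(k)$, and the terms $2^lk<j\le2^{l+1}k$ contribute $\lesssim4^{-l}2^{l+1}\mathcal E^2(k)$. For Eq. 3.1, integrate the $j$th term of $S$ over $[k\vee j,2(k\vee j)]$ and the term in $\lambda$ over $[k,2k]$.

(c) By Lemma 14(b), $\sum_{j>m}f_j^2=O(m^{-2\gamma})$. Sum over dyadic blocks, using $\gamma<pr$. ∎

Let $\ell(k)$ be the relevant criterion in Eq. 1.3. For the hierarchical method let it be the likelihood criterion plus $2\lambda n_+k^{-2p}+4p\kappa\log k$. The posterior density of $\log k$ is then proportional to $e^{-\ell(k)/2}$. By the restriction on $\gamma$ we can fix $\nu$ with

$$0\vee(1-2\gamma)<\nu<1/(1+2\beta).$$

**Lemma 11.** *For every $\delta>0$, with probability tending to one uniformly in $f\in\mathcal H$,*

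$$\Big|\frac{k\ell'(k)}{2pr}-a_rk+nS(k)\Big|\le\delta\big(k+nS(k)\big)+n^\nu\quad\text{for all }k\in K_n. \tag{3.2}$$

PROOF. The eigenvalues of $\Sigma_k^{-1}$ are $1-\tilde s_j$, and $k\partial_k\tilde s_j=2p\tilde s_j(1-\tilde s_j)$. With $\pi_j=\tilde s_j(1-\tilde s_j)^r$, differentiation gives

$$\frac{k\ell'(k)}{2pr}=\sum_{j\le n}\tilde s_j^2(1-\tilde s_j)^{r-1}+2\kappa-\frac{2\lambda n_+}{k^{2p}}-S_n(k)-R(k),$$

where $S_n=\sum_{j\le n}\pi_j\theta_j^2$ and $R=\sum_{j\le n}\pi_j(2\theta_jZ_j+Z_j^2-1)$.

By Eq. 2.2 we can write $\tilde s_j=s(\tilde\xi_j/k)$, with $1\le\xi_j/\tilde\xi_j\le1+O((j/n)^{2p})$. Dominated convergence shows that the first sum is $(a_r+o(1))k$.

Let $m=\lfloor n/\log n\rfloor$ and take $P_m$ from Lemma 14(b). Both $(\theta_j/\sqrt{n_+})$, continued by zeros, and $(f_j)$ are within $\ell_2$-distance $\|f-P_m\|=O(m^{-\gamma})$ of the coefficient sequence of $P_m$. That sequence vanishes for $j>m$, and $\pi_j\sim s_j(1-s_j)^r$ uniformly in $j\le m$. All weights are at most one, so the triangle inequality gives

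$$\sqrt{S_n(k)/n_+}=(1+o(1))\sqrt{S(k)-2\lambda k^{-2p}}+O(m^{-\gamma}).$$

As $nm^{-2\gamma}=o(n^\nu)$, we find $S_n(k)+2\lambda n_+k^{-2p}=nS(k)+o(nS(k)+n^\nu)$.

Finally, $\mathrm ER(k)^2=\sum_j\pi_j^2(4\theta_j^2+2)\lesssim k+S_n(k)$. Since $|k\partial_k\pi_j|\le2pr\pi_j$, the same bound holds for $kR'(k)$, and $k+S_n(k)$ varies by a bounded factor on a dyadic block. Bounding $|R(y)|$ by $|R(k)|+\int_k^{2k}|R'|$ gives

$$\mathrm E\sup_{k\le y\le2k}\frac{|R(y)|}{y+S_n(y)}\lesssim k^{-1/2}.$$

The sum over the dyadic blocks of $K_n$ is $\lesssim\underline k^{-1/2}\to0$. ∎

Let $K_n^*=\{k\in K_n:\ell(k)\le\min_{K_n}\ell+(\log n)^2\}$.

**Proposition 12.** *There is a constant $C_1\ge1$, depending only on $p$, such that the following holds with probability tending to one, uniformly in $f\in\mathcal H$. The set $\hat K_n$ lies in the convex hull of $K_n^*$, and every $k$ in this hull satisfies*

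$$1/C_1\le n\mathcal E^2(k)/k\le C_1 . \tag{3.3}$$

*In the hierarchical case the posterior mass of $K_n^*$ tends to one in probability, uniformly in $f\in\mathcal H$.*

PROOF. We work on the event of Eq. 3.2 with $\delta=(a_r\wedge1)/2$.

A minimiser of $\ell$ belongs to $K_n^*$. In the hierarchical case, note that $|k\ell'(k)|=O(n)$. So $\ell\le\min\ell+O(1)$ for $\log k$ in an interval of length $1/n$. The posterior mass outside $K_n^*$ is therefore $O(n\log n\,e^{-(\log n)^2/2})$, and both quantiles lie in the hull. By Lemma 10(a) the solutions of Eq. 3.3 form an interval. It remains to prove Eq. 3.3 for $k\in K_n^*$.

*Upper bound.* Let $k'=k\vee(n^\nu\log n)$. For $k'\le u\le\bar k/2$ we have $\ell(2u)-\ell(k)\ge-(\log n)^2$. Integrating Eq. 3.2 against $dy/y$ over $[k,2u]$ gives

$$n\int_{k'}^{2u}S(y)\frac{dy}y\lesssim u+n^\nu\log n+(\log n)^2\lesssim u .$$

By Eq. 3.1 it follows that

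$$n\Big[\frac\lambda{(k')^{2p}}+\sum_{j\le u}\Big(1\wedge\frac j{k'}\Big)^{2pr}f_j^2\Big]\lesssim u .$$

This also holds for $u>\bar k/2$, because the left side is $O(n^{1-2\gamma\nu})=o(\bar k)$ by Lemma 10(c). It thus holds for all $u\ge k'$, whence $n\mathcal E^2(k')\lesssim k'$. Since $\mathcal E(k')\ge(k')^{-\beta}/M$, this forces $n^{1/(1+2\beta)}=O(k')$. Therefore $k'>n^\nu\log n$, so that $k'=k$.

*Lower bound.* We now know that $k/2\in K_n$ and $n^\nu+(\log n)^2=o(k)$. Integrate Eq. 3.2 over $[k/2,k]$ and use $\ell(k)-\ell(k/2)\le(\log n)^2$. With Lemma 10(b) this gives

$$k\lesssim n\int_{k/2}^kS(y)\frac{dy}y\lesssim nS(k)\lesssim n\mathcal E^2(k). \qquad∎$$

## 4 Proofs of Theorems 1 and 2 and Corollary 3

Eq. 3.3 implies that $\bar w_n(k)\asymp\phi(k)$ and $n^{1/(1+2\beta)}=O(k)$. Because $\gamma>\beta/(1+2\beta)$, it also implies $n^{-\gamma}=o(\bar w_n(k))$. By Propositions 8 and 12, uniformly in $f\in\mathcal H$ and in $k$ in the hull of $K_n^*$,

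$$\frac{\|\hat f_{n,k}-f\|_{J_n}}{w_n(k)}=(1+o(1))\frac{\|X_k+b_k\|_{J_n}}{\bar w_n(k)}+o_P(1). \tag{4.1}$$

PROOF OF THEOREM 2. For such $k$, Lemma 7 and Eq. 1.6 give $\|b_k\|_{J_n}\lesssim q\phi(k)\asymp q\bar w_n(k)$. For a trimmed band and $\omega_{[0,1]}$ there is an extra term $O(k^{2p}e^{-\zeta k/\log n})$. It is $o(\bar w_n(k))$, since $k$ exceeds a power of $n$. By Lemma 9, Eq. 4.1 is at most $L_p+Cq+o_P(1)$. Coverage requires only that $\hat K_n$ contain one such $k$. An interval of posterior mass $\eta$ meets $K_n^*$ with probability tending to one, which gives the last assertion. ∎

PROOF OF THEOREM 1. If $Q(f)<q$, then $f\in\mathcal F_{q,\gamma,\beta,M}$ for suitable $\gamma,\beta$ and large $M$. So assertion 1, and likewise its trimmed version, follows from Theorem 2. Assertion 3 follows from Eq. 4.1 and Lemma 9.

For assertion 2 we choose the sample size to fit a given frequency $m$. Put

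$$n(m)=\big\lfloor m/(2C_1\mathcal E^2(m))\big\rfloor .$$

As $m/\mathcal E^2(m)$ increases continuously to infinity, every large integer has this form. For $n=n(m)$ and large $m$, the number $n\mathcal E^2(m)/m$ lies between $1/(3C_1)$ and $1/(2C_1)$. By Eq. 3.3 and Lemma 10(a), with probability tending to one,

$$k<m\quad\text{and}\quad\bar w_n(k)\le\bar w_n(m)\lesssim\phi(m),\qquad\text{for all }k\in\hat K_n. \tag{4.2}$$

Take $J=\mathbb R$ for the full band, and $J$ as in the theorem for a trimmed band. If $q<Q_J(f)$, there is a sequence $m\to\infty$ with $\omega_J(f,1/m)\ge q\phi(m)$. For $n=n(m)$ and all $k\in\hat K_n$, Lemma 7 and Eq. 4.2 give

$$\|b_k\|_{J_n}\ge\|b_k\|_J\gtrsim\omega_J(f,1/k)\ge\omega_J(f,1/m)\gtrsim q\bar w_n(k).$$

By Lemma 9, Eq. 4.1 is then at least $q/C-L_p-o_P(1)$. So the coverage tends to zero along $n(m)$ if $L<q/C-1$. ∎

Since every large $n$ equals some $n(m)$, the proof shows a little more. If the ratio in Eq. 1.5 tends to infinity, then for every $L$ the coverage tends to zero along the whole sequence.

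PROOF OF COROLLARY 3. The Hölder condition gives $\omega_{[0,1]}(f,h)=O(h^\beta)$. The terms $\lfloor m/\rho\rfloor\le j\le m$ in Eq. 1.4 bound $\mathcal E^2(m)$ below by a constant times $\epsilon_{\lfloor m/\rho\rfloor}m^{-2\beta}$. So the functions lie in a single class $\mathcal H_{\gamma,\beta',M'}$, with $\gamma=\beta\wedge1/2$ and $\beta'$ slightly larger than $\beta$. Moreover $\omega_{[0,1]}(f,1/m)/\phi(m)\to0$ uniformly. As in the proof of Theorem 2, $\|b_k\|_{J_n}=o(\bar w_n(k))$ at the selected scales. By Lemma 9, Eq. 4.1 tends to $L_p$ in probability. ∎

## 5 Proofs of Theorem 4 and Corollary 5

PROOF OF THEOREM 4. By Eq. 3.1 and the assumption on $S$, for large $k$,

$$\mathcal E^2(k)\lesssim\sup_{u\ge k}\frac ku\int_k^{2u}S(y)\frac{dy}y\lesssim S(k).$$

Thus $S\asymp\mathcal E^2$. Since $Q(f)<\infty$, Lemma 7 gives $\|b_k\|=O(\sqrt{S(k)\log k})$, and $\Lambda$ is bounded.

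Consider any sequence of pairs $(n,k)$ with $k\to\infty$ and $nS(k)\sim a_rk$. Then $k$ lies between constant multiples of $n^{1/(1+2\beta)}$ and $n^{1/(1+2\gamma)}$, so $[k/2,2k]\subset K_n$. Fix a small $\epsilon>0$. For $y\in K_n$,

$$\frac{nS(y)}{a_ry}\le\frac{1+o(1)}{1+\epsilon}\ \text{ if }y\ge(1+\epsilon)k,\qquad\frac{nS(y)}{a_ry}\ge1+\epsilon-o(1)\ \text{ if }n^\nu\log n\le y\le\frac k{1+\epsilon}.$$

Apply Lemma 11 with $\delta$ small relative to $\epsilon$. With probability tending to one, $\ell'$ exceeds a positive constant on the first range and lies below a negative constant on the second. We have $(\log n)^2=o(k)$, and $K_n^*$ lies above $n^\nu\log n$ by Proposition 12. Hence $K_n^*\subset[k/(1+\epsilon)^2,k(1+\epsilon)^2]$. It follows that $\sup_{k'\in\hat K_n}|k'/k-1|=o_P(1)$.

Now $\|b_k\|=O(\bar w_n(k))$ and $\|X_k\|=O_P(\bar w_n(k))$. By Eqs. 2.4 and 4.1 and Lemma 13, uniformly in $k'\in\hat K_n$,

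$$\frac{\|\hat f_{n,k'}-f\|_J}{w_n(k')}=\frac{\|X_k+b_k\|_J}{\bar w_n(k)}+o_P(1)=\frac{\Psi_k(b_k,v)}{\bar w_n(k)}+o_P(1).$$

Here $v\sim a_1k/n\sim(4p)^{r-1}S(k)$ and $\bar w_n(k)\sim\sqrt{2v\log k}/L_p$. So the right side is $\Lambda(k)+o_P(1)$.

For every large $n$ the equation $nS(k)=a_rk$ has a solution $k\ge1$, and these solutions tend to infinity. This proves the first and third assertions. For the second, take $k\to\infty$ such that $\Lambda(k)$ tends to its upper limit, and put $n=\lceil a_rk/S(k)\rceil$. ∎

PROOF OF COROLLARY 5. The bias $b_k$ is now a Gaussian series, with coefficient variances $(1-s_j)^2\sigma_j^2$. Let $v'(k)$ be their sum, and put $v(k)=(4p)^{r-1}\mathrm ES(k)$. As $\alpha<pr$, dominated convergence shows that these variances satisfy the conditions of Lemma 13, for any $a<1\wedge2\alpha$. It also shows that $v'(k)$ and $\mathrm ES(k)$ are asymptotic to $\sigma^2(\pi/k)^{2\alpha}$ times, respectively,

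$$\int_0^\infty(1-s)^2z^{-1-2\alpha}dz\qquad\text{and}\qquad\int_0^\infty s(1-s)^rz^{-1-2\alpha}dz .$$

By partial integration the second integral equals $\frac\alpha{pr}\int_0^\infty(1-s)^rz^{-1-2\alpha}dz$. Hence $v'(k)/v(k)\to\chi$, where $\chi=1/(2\alpha)$ if $r=2$. If $r=1$, writing $(1-s)^2=(1-s)-s(1-s)$ gives $\chi=p/\alpha-1$. In both cases $L^*=L_p\sqrt{1+\chi}$.

Let $k_l=e^{\sqrt l}$, so that $k_{l+1}/k_l\to1$ and $\sum_lk_l^{-\epsilon}<\infty$ for every $\epsilon>0$. We have

$$\frac{\operatorname{var}S(k)}{(\mathrm ES(k))^2}\le\frac{2\max_js_j(1-s_j)^r\sigma_j^2}{\mathrm ES(k)}=O(k^{-1}+k^{2\alpha-2pr}).$$

By Chebyshev's inequality and the Borel–Cantelli lemma, $S(k)\sim\mathrm ES(k)$ almost surely along $(k_l)$. By Lemma 10(b) this extends to all $k\to\infty$. So $S$ satisfies the hypothesis of Theorem 4. By Kolmogorov's criterion $f$ is almost surely Hölder of every order below $\alpha\wedge1$. Since $\mathcal E^2\gtrsim S$, it is resolved, with $\beta=\alpha$.

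To evaluate $\Lambda$, let $X^l$ be a Gaussian series independent of $f$. Give its coefficients variance $v(k_l)/\lceil k_l\rceil$ for $j\le\lceil k_l\rceil$ and variance zero otherwise. Put

$$F_l=\mathrm E\big(\|X^l+b_{k_l}\|_J\,\big|\,f\big).$$

Lemma 13, applied to the Gaussian series $X^l+b_{k_l}$ with zero drift, gives $\mathrm EF_l\sim\sqrt{2(1+\chi)v(k_l)\log k_l}$. As a function of $(Z_j')$, the variable $F_l$ is Lipschitz with constant $\sqrt{2v'(k_l)}$. Gaussian concentration and the Borel–Cantelli lemma give $F_l\sim\mathrm EF_l$ almost surely.

For $J=[0,1]$, Jensen's inequality gives $\|b_{k_l}\|\le F_l$. With Eq. 2.4 this yields $\|b_k\|=O(\sqrt{S(k)\log k})$. Hence $Q(f)<\infty$, by Lemmas 7 and 10.

For $k\in[k_l,k_{l+1}]$, apply Lemma 13 given $f$, to $X^l$ with drift $b_k$. With Eq. 2.4 this gives $\Psi_k(b_k,v(k_l))=F_l+o(\sqrt{v(k_l)\log k_l})$. Thus $\Lambda(k)\to L_p\sqrt{1+\chi}$ almost surely, and Theorem 4 proves the corollary for $J_n=J$.

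The general case follows by squeezing $J_n$ between a fixed interval and $[0,1]$. Indeed, $\hat K_n$ does not depend on $J_n$, and by Proposition 8 neither does the first-order behaviour of $w_n$. ∎

## 6 Proof of Theorem 6

Let $f\in\mathcal H_{\gamma',\beta,M'}$. Choose $\gamma\in(\beta/(1+2\beta),\gamma')$ and $q'\in(Q(f),q)$. Choose $M\ge2M'$ such that $\omega(f,1/u)\le q'\phi(u)$ for $u\ge M$.

For a constant $B\ge1$, call $m\ge M$ *low* if $\phi(m)\le B\phi(u)$ for all $u\in[M,m]$. The function $\phi$ is positive, continuous and tends to zero, so there are arbitrarily large low $m$. If $\mathcal E(m)$ has exact order $m^{-\alpha}$, then every $m\ge M$ is low for a suitable $B$. In that case the order of $\hat w_n$ follows from Eq. 3.3 and Proposition 8. It therefore suffices to prove the bound with $\liminf$ along $n=n(m)$, for an arbitrary sequence of low $m\to\infty$.

Fix a smooth function $\psi$ with support in $(0,1)$ and $\|\psi\|=1$. For $\epsilon\in(0,1/2)$ put

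$$A=\epsilon\phi(m),\qquad\psi_l(x)=A\psi(mx-l+1),\quad l=1,\dots,\lfloor m\rfloor .$$

We first check that $f+\psi_l\in\mathcal F$. For $u\ge M$,

$$A(1\wedge m/u)^{pr}\le\epsilon B\sqrt{\log(u\wedge m)}\;\mathcal E(u). \tag{6.1}$$

For $u\le m$ this holds because $m$ is low, and for $u\ge m$ it holds by Lemma 10(a). It follows that

$$\omega(\psi_l,1/u)\lesssim A(1\wedge m/u)^{2p}\le\epsilon B\phi(u).$$

Parseval's identity for $\psi_l$ and for its derivative of order $pr$, together with Eq. 6.1, gives

$$\sum_j\Big(1\wedge\frac ju\Big)^{2pr}(\psi_l)_j^2\lesssim\frac{A^2}m\Big(1\wedge\frac mu\Big)^{2pr}\le B^2\,\frac{\log m}m\,\mathcal E^2(u).$$

By the triangle inequality, $\mathcal E(f+\psi_l,u)\ge(1-o(1))\mathcal E(u)$ uniformly in $u\ge M$ and $l$. The Hölder constant of order $\gamma$ of $\psi_l$ is $\lesssim Am^\gamma=O(m^{\gamma-\gamma'}\sqrt{\log m})$, which tends to zero. So for small $\epsilon$ and large $m$, all $f+\psi_l$ belong to $\mathcal F_{q,\gamma,\beta,M}$.

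The $\psi_l$ have disjoint supports, and by the choice of $n(m)$,

$$\sum_i\psi_l^2(x_{i,n})\le A^2(n_+/m+1)\le\epsilon^2\log m+o(1).$$

The $\chi^2$-divergence of the mixture $\lfloor m\rfloor^{-1}\sum_l\Pr_{f+\psi_l}$ from $\Pr_f$ is therefore $O(m^{\epsilon^2-1})$, which tends to zero. Under the mixture, $\tilde C_n$ contains some $f+\psi_l$ with probability at least $\eta'-o(1)$. The same is then true under $\Pr_f$.

Hence $\tilde C_n$ contains both $f$ and some $f+\psi_l$ with $\Pr_f$-probability at least $2\eta'-1-o(1)$. Its diameter is then at least $A$. By Eq. 4.2 and Proposition 8, $A\gtrsim\epsilon\hat w_n$ with probability tending to one. ∎

## 7 Examples and counterexamples

**A corner.** Let $p=1$. A nonzero Lipschitz function with $f(0)=0$ has $\omega(f,h)=O(h)$, and for $r=1$ the product $m\mathcal E(m)$ is eventually bounded away from zero. Thus $Q(f)=0$, and the uninflated likelihood-based and hierarchical bands cover every such function on all of $[0,1]$.

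The risk-based band does not. For $f(x)=x\wedge1/2$ we have $|f_j|=\xi_j^{-2}$, so $\mathcal E^2(m)\lesssim m^{-3}$ when $r=2$. On the other hand $\omega_J(f,h)\ge h$ for small $h$, if $J$ is a neighbourhood of $1/2$. The ratio in Eq. 1.5 tends to infinity. By the remark following the proof of Theorem 1, the coverage tends to zero for every $L$. This holds for the full band and for trimmed bands with $J_n\supset J$.

**Gaps in the spectrum.** Let $f=\sum_lj_l^{-\alpha}e_{j_l}$, where $j_{l+1}\ge2j_l$ and $1/2\le\alpha<pr$. This function is Hölder of order $1/2$ and hence resolved. We claim that the full band covers it for some $L$ if and only if

$$\frac{j_{l+1}}{j_l}=O\Big((\log j_l)^{(1+2pr)/(2pr-2\alpha)}\Big). \tag{7.1}$$

Self-similarity and the polished tail condition both require these ratios to be bounded.

Let $j_l\le m<j_{l+1}$. Bound $\|b_m\|$ below by its $L_2$-norm and above by $\sqrt2$ times the sum of its absolute coefficients. Lemma 7 and Eq. 1.4 then show that $\omega(f,1/m)$ and $\mathcal E^2(m)$ have the exact orders

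$$j_l^{-\alpha}(j_l/m)^{2p}+j_{l+1}^{-\alpha}\qquad\text{and}\qquad j_l^{-2\alpha}(j_l/m)^{2pr}+j_{l+1}^{-2\alpha}\,m/j_{l+1}.$$

The first term of the modulus is $O(\mathcal E(m))$. Put $R_l=j_{l+1}/j_l$ and $y=m/j_l$. Then $Q(f)<\infty$ if and only if $(R_l^{2\alpha}y^{-2pr}+y/R_l)\log m$ stays bounded away from zero. On $1\le y<R_l$ the first factor has minimal order $R_l^{-(2pr-2\alpha)/(1+2pr)}$, attained at $y=R_l^{(1+2\alpha)/(1+2pr)}$. Since $\log j_l\le\log m\le\log j_l+\log R_l$, the condition is equivalent to Eq. 7.1.

## 8 Technical results

We use three standard facts on centred Gaussian processes (Giné and Nickl, 2016, Chapter 2).

- *Dudley's inequality.* If $N(\epsilon)$ are the covering numbers for the standard deviation metric $d$, then $\mathrm E\sup_{d(x,y)\le\delta}|X(x)-X(y)|\lesssim\int_0^\delta\sqrt{\log2N(\epsilon)}\,d\epsilon$.
- *Concentration.* A function $F$ of independent standard normal variables with Lipschitz constant $B$ satisfies $\Pr(|F-\mathrm EF|>t)\le2e^{-t^2/(2B^2)}$.
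- *Sudakov–Fernique.* If $\mathrm E(X_i-X_j)^2\ge\mathrm E(Y_i-Y_j)^2$ for all $i,j$, then $\mathrm E\max_iX_i\ge\mathrm E\max_iY_i$.

In the next lemma $k\to\infty$ along a sequence, and $(g_j)$, $b$ and $J$ may vary along the sequence. The closed interval $J\subset[0,1]$ has length bounded away from zero and is divided into $\lceil k\rceil$ equal pieces. For a continuous function $b$, let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the maxima of $|b|$ on the pieces, and put

$$\Psi_k(b,v)=\max_i\big(b_{(i)}+\sqrt{2v\log i}\big).$$

**Lemma 13.** *Let $X=\sum_j\sqrt{g_j}Z_je_j$, for independent standard normal $Z_j$, and let $v=\sum_jg_j$. Suppose that $\sum_j(j/k)^ag_j=O(v)$ for some $a\in(0,1]$. Suppose also that the probability densities $h_k(z)=(k/v)g_{\lceil kz\rceil}$ on $(0,\infty)$ converge almost everywhere to a probability density. Then*

$$\mathrm E\|X+b\|_J=\Psi_k(b,v)+o(\sqrt{v\log k}),$$

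$$\Pr\big(\big|\|X+b\|_J-\mathrm E\|X+b\|_J\big|>t\big)\le2e^{-t^2/(4v)}. \tag{8.1}$$

PROOF. Eq. 8.1 is the concentration inequality, because $\operatorname{var}X(x)\le2v$. The moment condition gives $\mathrm E(X(x)-X(y))^2=O(v(k|x-y|)^a)$. By Dudley's inequality,

$$\mathrm E\sup_{|x-y|\le1/(k\log k)}|X(x)-X(y)|=O\big((\log k)^{-a/2}\sqrt{v\log k}\big). \tag{8.2}$$

The covariance of $X$ is $\Gamma(x-y)-\Gamma(x+y)$, where

$$\Gamma(t)=\sum_jg_j\cos(\xi_jt)=v\int_0^\infty h_k(z)\cos(\xi_{\lceil kz\rceil}t)\,dz .$$

Let $d=(\log k)/k$ and $d\le|t|\le2-d$. We have $\sum_{j\le m}\cos(\xi_jt)=\sin(m\pi t)/(2\sin(\pi t/2))$. So if $h_k$ is replaced by the indicator of a bounded interval, the integral is at most $2/k+1/\log k$ in absolute value. By Scheffé's lemma $h_k$ converges in $L_1$, and the limit can be approximated by step functions. Hence $\Gamma(t)=o(v)$, uniformly in these $t$. On $[d,1-d]$ the variances are therefore $(1+o(1))v$, and the covariances at distance at least $d$ are $o(v)$.

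Let $U$ be the union of any $i$ pieces. Choose a point $y_l$ and a sign $\sigma_l$ for each of them. We claim that, uniformly in these choices,

$$\mathrm E\|X\|_U\le\sqrt{2v\log i}+o(\sqrt{v\log k}),\qquad\mathrm E\max_l\sigma_lX(y_l)\ge\sqrt{2v\log i}-o(\sqrt{v\log k}). \tag{8.3}$$

For the first bound, Eq. 8.2 allows us to replace $U$ by a grid of $O(i\log k)$ points, of which $O(\log^2k)$ lie outside $[d,1-d]$. The expected maximal absolute value of $N$ centred normal variables with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log2N}$. Apply this separately to the points inside and outside $[d,1-d]$.

The second bound is trivial if $i\le\log^2k$. Otherwise we can select among the $y_l$ a $d$-separated subset of $[d,1-d]$, whose size $i'$ is at least a constant times $i/\log k$. The Sudakov–Fernique inequality, with independent variables for comparison, gives the lower bound $(1-o(1))\sqrt{2v\log i'}$. This proves Eq. 8.3.

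Now take the $i$ pieces with the largest maxima. Let $y_l$ maximise $|b|$ on the $l$th of them, and let $\sigma_l$ be the sign of $b(y_l)$. Then $\|X+b\|_J\ge b_{(i)}+\max_l\sigma_lX(y_l)$, which gives the lower bound of the lemma.

For the upper bound, let $U_l$ be the union of the pieces with rank in $[2^l,2^{l+1})$. By Eq. 8.3,

$$\|X+b\|_J\le\max_l\big(b_{(2^l)}+\|X\|_{U_l}\big)\le\Psi_k(b,v)+o(\sqrt{v\log k})+\max_l\big(\|X\|_{U_l}-\mathrm E\|X\|_{U_l}\big).$$

There are $O(\log k)$ sets $U_l$. By concentration the last maximum has mean $O(\sqrt{v\log\log k})$. ∎

**Lemma 14** (DeVore and Lorentz, 1993, Chapters 6 and 7). *(a) Let $J$ be $\mathbb R$ or $[0,1]$, let $f$ be bounded and uniformly continuous on $J$, and let $0<h\le1$. There is a function $g$, with absolutely continuous derivative of order $2p-1$, such that $\|f-g\|_J+h^{2p}\|g^{(2p)}\|_J\lesssim\omega_J(f,h)$.*

*(b) For $f\in\mathcal H$ and $m\in\mathbb N$ there is a linear combination $P_m$ of $e_1,\dots,e_m$ with $\|f-P_m\|\lesssim Mm^{-\gamma}$.*

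Part (a) is the equivalence of the $K$-functional and the modulus of smoothness. Part (b) is Jackson's theorem for the extension of $f$, which has period 4, followed by symmetrisation of the approximating polynomial about $0$ and $1$.
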